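# Limits of Median Supervision: A Perspective from Prompt-Conditioned Noise Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) train output-length predictors on the median of $r$ generations per prompt, and bound the error in a linear model with symmetric noise. We study how much any learner can extract from such labels in that model when the noise level varies across prompts. Each prompt has its own unknown symmetric noise law, whose radius is small with probability at least $\alpha$. For well-spread features and sufficiently many prompts, the minimax squared error from median labels scales as $\alpha^{-2}$ for every odd $r$ and as $\alpha^{-4/3}$ for $r=2$. For each fixed even $r$, it lies between $\alpha^{-2+C/\sqrt r}$ and $\alpha^{-2+c/\sqrt r}$. Thus the median of many generations can be polynomially worse than the median of two. A learner that keeps the individual lengths attains $\alpha^{-1}\sqrt{\log(1/\alpha)}$ with two generations and $\alpha^{-1}$ with three, and both rates are tight up to constants. Our estimators are given $\alpha$ and the radius threshold, but not the noise laws.

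## 1. Introduction

Serving systems for large language models (LLMs) use predicted output lengths to form batches and reserve memory. These predictors are trained on noisy labels, because one prompt can produce completions of very different lengths.

Wang et al. (2026) address this by generating $r$ completions for each training prompt. Their method ProD-M keeps the median length, and ProD-D keeps a histogram. For ridge regression on median labels in a linear surrogate, they prove a confidence bound whose failure probability contains the term $4Ne^{-r/8}$. This guarantee improves as $r$ grows.

Their bound uses a single noise level for all prompts, but their measurements show large differences. On Qwen/Chat the noise radius has median 35 tokens and 90th percentile 136 tokens, and 300 of their Qwen prompts have measured radius zero. A good learner should rely mainly on the quiet prompts. It is not clear that median labels allow this.

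In this work, we prove lower bounds for every learner in that surrogate, together with upper bounds for well-spread features. Let $\alpha$ be the fraction of quiet prompts.

*(i) Median labels.* The exponent of $1/\alpha$ in the squared error depends on the parity of $r$. It is $2$ for odd $r$, it is $4/3$ for $r=2$, and it is $2-\Theta(r^{-1/2})$ for even $r$. No location–scale equivariant label with a finite second moment under Gaussian noise improves on $4/3$.

*(ii) Individual generations.* Keeping the lengths lowers the exponent to $1$. Three generations attain the minimax rate of a learner that knows every noise law. Two generations lose a factor of order exactly $\sqrt{\log(1/\alpha)}$.

**Organization.** Section 2 states the results, and Section 3 compares them at a fixed budget. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in Appendix A.

## 2. Proposed Approach

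### 2.1 Key Observations

**An odd median can hide the quiet prompts.** Suppose each prompt has noise $\pm a$, with $a$ depending on the prompt. The median of an odd number of draws is again $\pm a$. If $a$ is half-normal across prompts, the label noise is exactly Gaussian, and the quiet prompts leave no peak in its density.

**An even median reveals a little.** With probability of order $r^{-1/2}$, exactly half of the draws fall on each side of the center. The median is then half the difference of two i.i.d. variables, so its characteristic function is nonnegative. This rare event changes the exponent of the rate by an amount proportional to its probability.

### 2.2 Formulation: Prompt-Conditioned Noise Radius

We keep the real-valued linear surrogate of Wang et al. The features $\phi_1,\dots,\phi_N\in\mathbb R^d$ are fixed, with $\|\phi_i\|_2\le1$, and
$$L_{i,j}=\phi_i^\top\theta_*+\eta_{i,j},\qquad j=1,\dots,r,\qquad \|\theta_*\|_2\le S .$$
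Fix $\sigma>0$, $\alpha\in(0,1/2]$ and $\delta\in(0,1/4]$.

**Assumption 1.** Independently for each prompt $i$, a law $P_i$ symmetric about zero is drawn from an arbitrary distribution, which may depend on $i$. Given $P_i$, the variables $\eta_{i,j}$ are i.i.d. from $P_i$. With probability at least $\alpha$, prompt $i$ is *quiet*: its noise radius $\mathbb E_{P_i}|\eta|$ is at most $\sigma$.

The other prompts need not have any finite moment. Atoms and multimodal laws are allowed.

Let $V=\sum_i\phi_i\phi_i^\top$ be invertible. We study guarantees of the form used by Wang et al.:
$$|\phi^\top(\hat\theta-\theta_*)|\le\beta\,\|\phi\|_{V^{-1}}\quad\text{for all }\phi\in\mathbb R^d .\tag{2.1}$$
Equivalently, $\|\hat\theta-\theta_*\|_V\le\beta$. Adding their ridge term to $V$ only strengthens (2.1), so our lower bounds cover that version too.

Let $\beta_{\rm med}(r)$ be the infimum of those $\beta$ for which some estimator based on median labels satisfies (2.1) with probability at least $1-\delta$, uniformly over $\theta_*$ and Assumption 1. For even $r$, the median is the midpoint of the two central values. Define $\beta_{\rm all}(r)$ in the same way for estimators that see every $L_{i,j}$. Estimators know the features and $\alpha,\sigma,S,\delta$.

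We measure the spread of the features by the largest share of any direction that $d$ prompts can carry:
$$\ell=\max_{|I|\le d}\Big\|\sum_{i\in I}V^{-1/2}\phi_i\phi_i^\top V^{-1/2}\Big\| .$$
For i.i.d. Gaussian features, rescaled by a common factor, standard singular-value bounds and a union bound give $\ell=O(d\log N/N)$ with high probability. We also write
$$d_\delta=d+\log(1/\delta),\qquad J=\lceil\log_2(2+S\sqrt N/\sigma)\rceil,\qquad \Lambda=\log(dJ/\delta).$$
Every lower bound below assumes that
$$\ell\log(1/\delta)\le1\quad\text{and}\quad S^2\lambda_{\min}(V)\text{ is at least the stated rate.}\tag{2.2}$$
The second condition ensures that the constraint $\|\theta_*\|_2\le S$ does not already solve the problem. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless a dependence is indicated.

### 2.3 Estimation by Median Labels

**Theorem 1 (Median labels).** *Under Assumption 1, the following lower bounds hold under (2.2), and the upper bounds hold if $\ell\le c_r\alpha^6/\Lambda$.*

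*(a) For every $r$,*
$$\beta_{\rm med}^2(r)\gtrsim \frac{\sigma^2d_\delta}{r\,\alpha^{4/3}} .$$
*More generally, let $T:\mathbb R^r\to\mathbb R$ satisfy $T(\mu\mathbf 1+sz)=\mu+sT(z)$ for all $\mu\in\mathbb R$ and $s>0$. If $\nu=r\,\mathbb ET(Z)^2<\infty$ for $Z\sim N(0,I_r)$, the same bound holds for the label $T$, with a constant depending only on $\nu$.*

*(b) $\beta^2_{\rm med}(2)\asymp\sigma^2d_\delta\,\alpha^{-4/3}$.*

*(c) For every odd $r$, $\beta^2_{\rm med}(r)\asymp\sigma^2d_\delta\,\alpha^{-2}$.*

*(d) For every even $r$,*
$$c_r\,\sigma^2d_\delta\,\alpha^{-2+C/\sqrt r}\ \le\ \beta^2_{\rm med}(r)\ \le\ C_r\,\sigma^2d_\delta\,\alpha^{-2+c/\sqrt r}.$$

The theorem limits median supervision in two ways. First, the lower bounds apply to every estimator, so replacing ridge regression cannot remove them. Second, more generations can hurt even when they are free. Fix any odd $r$, or any sufficiently large even $r$. For small $\alpha$, the median of $r$ generations is then worse than the median of two by a power of $1/\alpha$.

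### 2.4 Estimation by Individual Generations

**Theorem 2 (Individual generations).** *Let $G_2=\sqrt{\log(e^2/\alpha)}$, and let $G_r=1$ for $r\ge3$. Under Assumption 1, for every $r\ge2$,*
$$\beta^2_{\rm all}(r)\asymp G_r\,\frac{\sigma^2d_\delta}{r\,\alpha}.$$
*The upper bound holds if $\ell\le c\,\alpha/(G_r^5\Lambda)$. The lower bound holds under (2.2), even if every $P_i$ is Gaussian. For $r\ge3$, it also holds for a learner that is told every $P_i$.*

For Gaussian features, the condition on $\ell$ asks for $N\gtrsim d/\alpha$ up to logarithmic factors, that is, about $d$ quiet prompts.

All upper bounds use one procedure. Each prompt supplies $b$ observations $Y_{il}\in\mathbb R^k$: one median label, one pair of lengths, or $\lfloor r/3\rfloor$ disjoint triples. Given a loss $\rho$, set $\hat\theta_0=0$ and $\tau_j=6\sigma2^{J-j}$. For $j=1,\dots,J$, compute
$$\hat\theta_j\in\operatorname*{arg\,min}_{\|\theta-\hat\theta_{j-1}\|_V\le a\tau_{j-1}}\ \sum_{i=1}^N\frac1b\sum_{l=1}^b\rho\Big(\frac{Y_{il}-(\phi_i^\top\theta)\mathbf 1}{\tau_j}\Big).\tag{2.3}$$
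Lemma 2 specifies $a$, and its proof shows that all $J$ problems are convex with high probability.

For triples we take $\rho(y)=\frac12\log(1+\|y\|^2)$. For pairs we add a product $q(y_1)q(y_2)$ to a radial loss. The two generations share one noise law, so the expected curvature of this product is a square. This is what makes the factor $\sqrt{\log(1/\alpha)}$ attainable without knowing the shape of the noise.

## 3. Budget Fairness

Wang et al. ask whether repetition pays when the total number of generations $B=Nr$ is fixed. The mean squared error in predicting the training prompts' true medians is $\|\hat\theta-\theta_*\|_V^2/N$. Under the conditions of Theorems 1 and 2, its minimax order is $\sigma^2d_\delta/B$ times the following factor.

| Supervision per prompt | Factor |
|---|---|
| One length | $\alpha^{-2}$ |
| Median of $r$ lengths, $r$ odd | $r\,\alpha^{-2}$ |
| Median of $r$ lengths, $r$ even and fixed | $\alpha^{-2+\Theta(1/\sqrt r)}$ |
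| Median of two lengths | $\alpha^{-4/3}$ |
| Both of two lengths | $\alpha^{-1}\sqrt{\log(1/\alpha)}$ |
| All of $r\ge3$ lengths | $\alpha^{-1}$ |

Repetition therefore gains a factor $1/\alpha$, and three generations obtain this gain up to a constant. By Theorem 1(a), median labels fall short by a factor of order at least $\alpha^{-1/3}$, however $r$ is chosen.

This agrees with the reported advantage of ProD-D over ProD-M. Our theorems concern the information in the labels, however, and do not analyze the ProD-D network.

## 4. Related Work and More Discussions

**Length prediction and aggregated labels.** The bound of Wang et al. (2026) builds on Xue et al. (2023). It requires a uniform moment bound and no spread condition. Our hard instances can be chosen to satisfy that moment assumption with a finite constant (see Lemma 1). Shi et al. (2026) bound the irreducible error of length prediction in a Gaussian working model, whereas we bound the estimation error. Cheng, Asi and Duchi (2022) quantify the information lost by majority voting in classification.

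**One observation per noise level.** For symmetric noise and $r=1$, d'Orsi, Novikov and Steurer (2021) proved the rate $\alpha^{-2}$, with a better sample-size requirement than ours. Theorem 1(c) is a short reduction to that setting. Lemma 2 follows their use of spread designs and local strong convexity.

For Gaussian mean estimation, Liang and Yuan (2020) proved the lower bound with exponent $4/3$, and Theorem 1(a) adapts their two-scale construction. Compton and Valiant (2024) matched it up to logarithms. Our loss for Theorem 1(b) parallels their combination of a local statistic and a median-like one. Later work treats high-dimensional means (Diakonikolas et al., 2025), empirical Bayes estimation (Han, Shetty and Shkrob, 2026) and heteroskedastic regression (Compton and Schramm, 2026).

**Several observations per noise level.** Three replicates already play a special role in the asymptotic theory of particular estimators (Neyman and Scott, 1948; Carroll and Cline, 1988). Our loss for triples regularizes the Neyman–Scott estimating equation, and its curvature calculation is the one behind Hardy's inequality in dimension three. The closest finite-sample result we know is by Compton and Valiant (2024). For spherical Gaussians in dimension two, they attain the known-variance rate up to polylogarithmic factors. Theorem 2 treats regression with arbitrary symmetric laws and identifies the logarithmic factor exactly.

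**More discussion.** Proving minimax bounds through a law of small Fisher information goes back to Huber (1964). Our radial losses are vector versions of the family in Barron (2019). We know of no earlier result on the exponent for even medians in Theorem 1(d).

## 5. Conclusion

In the symmetric linear surrogate with well-spread features, median labels lose a polynomial factor when few prompts are quiet. The size of the loss depends on the parity of $r$, and keeping three individual lengths removes it.

We have not determined the exact exponent for a given even $r\ge4$. For the value $r=16$ used by Wang et al., our lower bound is $4/3$. Skewed noise and adaptive repeat counts are also outside this analysis.

## Appendix A. Theoretical Analysis

For functions on $\mathbb R^k$, a prime denotes the derivative along $\mathbf 1=(1,\dots,1)$. The lemmas are proved in Section A.3.

**Lower bounds.** Let $\mathcal I(f)=\int(f')^2/f$ be the Fisher information. By Cauchy–Schwarz, $\mathcal I(f_1+f_2)\le\mathcal I(f_1)+\mathcal I(f_2)$. If the observed noise has density $f$ after averaging over $P_i$, Lemma 1 and (2.2) turn an upper bound on $\mathcal I(f)$ into a lower bound on $\beta^2$. By scaling, we take $\sigma=1$ in these constructions.

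**Upper bounds.** Let $y$ be the noise of one observation divided by an arbitrary $\tau\ge6\sigma$. For an even loss $\rho$ with $\psi=\rho'$, call $w$ an *envelope* if $|\psi'(y)|\le w(y)$ and $|\psi''(y-t\mathbf 1)|\le w(y)$ for all $|t|\le1$. Suppose that $\psi$ and $w$ are bounded and that, for some $G\ge1$,
$$h:=\mathbb E\psi'(y)\gtrsim\alpha,\qquad \mathbb E\psi(y)^2\lesssim Gh,\qquad \mathbb Ew(y)\lesssim G^2h.\tag{A.1}$$
Then Lemma 2 gives $\beta^2\lesssim G\sigma^2d_\delta/(b\alpha)$ whenever $\ell\le c\alpha/(G^5\Lambda)$.

Our losses are built from
$$D=1+\|y\|^2,\qquad\rho_\kappa=\frac{D^\kappa-1}{2\kappa},\qquad\psi_\kappa=\rho_\kappa'=(\mathbf 1^\top y)D^{\kappa-1},\qquad q(t)=te^{-t^2/2},$$
with $\rho_0=\frac12\log D$. Lemma 3 collects their properties.

### A.1 Proof of Theorem 1

Every choice of $G$ below is at most $1/\alpha$, so the assumed bound on $\ell$ suffices for Lemma 2.

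**Part (a).** Let $P_i=N(0,1)$ with probability $\alpha$, and let $P_i=N(0,s^2)$ otherwise, where $s=\alpha^{-2/3}$.

Equivariance gives $T(Z)=\bar Z+T(Z-\bar Z\mathbf 1)$, and the two terms are independent. Hence $W=\sqrt r\,T(Z)=Z_0+U$, where $Z_0\sim N(0,1)$ is independent of $U$ and $\mathbb EU^2\le\nu$. The density $g$ of $W$ is a Gaussian convolution, so
$$g\ge c_\nu\text{ on }[-1,1],\qquad\int(g')^2\le1,\qquad (g'/g)(W)=-\mathbb E[Z_0\mid W].$$
The label noise multiplied by $\sqrt r$ has density $f=\alpha g+(1-\alpha)g(\cdot/s)/s$. We use $f\ge c_\nu/(2s)$ on $[-s,s]$ and $f\ge\alpha g$ elsewhere to obtain
$$\mathcal I(f)\le\frac{4\alpha^2s}{c_\nu}+2\alpha\,\mathbb E[Z_0^2;|W|>s]+\frac2{s^2}.$$
The expectation is at most $\mathbb E[Z_0^2W^2]/s^2\le(3+\nu)/s^2$. The label noise therefore has information at most $C_\nu r\alpha^{4/3}$.

It remains to bound $\nu$ for the median $M$ of $r$ standard normals. If $M>t\ge0$, at least half of the draws exceed $t$. The Chernoff bound gives
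$$\mathbb P(M>t)\le\big(4\Phi(t)(1-\Phi(t))\big)^{r/2}\le e^{-rt^2/4}.$$
The last step uses $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$, which compares the Gaussian measures of a square and its inscribed disc. Integrating gives $\nu\le8$.

**Part (b).** The lower bound is part (a). For the upper bound, take
$$G=\alpha^{-1/3},\qquad\psi=G^{-1}\psi_{1/2}+q,\qquad w=C(G^{-1}+D^{-3/2}).$$
Given $P_i$, the label noise is an average of two i.i.d. symmetric variables, so its characteristic function is nonnegative. By Lemma 3(iii), $\mathbb E[q'(y)\mid P_i]$ is nonnegative for every prompt and at least $2/3$ for a quiet one. Lemma 3(ii) then gives
$$h\ge G^{-1}\mathbb ED^{-3/2}+2\alpha/3 .$$
Also $\mathbb E\psi^2\lesssim G^{-2}+\mathbb ED^{-3/2}$. Since $G^{-3}=\alpha$, all three conditions in (A.1) hold.

**Part (c).** For the lower bound, let $W\sim N(0,s^2)$ with $\mathbb P(|W|\le1)=\alpha$, so that $s\asymp1/\alpha$. Give each prompt the uniform law on $\{-|W|,|W|\}$, with a fresh $W$. For odd $r$, the median has this same two-point law. The label noise is therefore $N(0,s^2)$, with information of order $\alpha^2$.

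For the upper bound, let $M$ be the label noise. If $|M|>t$, more than half of the draws have magnitude above $t$. Markov's inequality gives $\mathbb P(|M|>t\mid P_i)\le2P_i(|\eta|>t)$, as in Lemma 3 of Wang et al. A quiet prompt thus has $\mathbb E[|M|\mid P_i]\le2\sigma$, and so $\mathbb P(|y|\le1)\ge\alpha/2$.

With $\psi=\psi_{1/2}$ we get $h=\mathbb ED^{-3/2}\gtrsim\alpha$. Hence (A.1) holds with $w=C$ and $G=1/\alpha$.

**Part (d), lower bound.** For $r<1024$ the claim follows from part (a) by taking $C\ge22$. Assume $r\ge1024$, and use the notation $\mathcal B,p,A,M$ of Lemma 4. Then $p\le1/32$.

*Step 1: a base law.* Let $Q$ be the symmetric law on $[-1,1]$ with $Q(|\eta|>t)=(1-t)^{2/r}$. Under $Q$, the variable $A$ is uniform on $[0,1]$. By Lemma 4, the restriction of the law of $|M|$ to $\mathcal B$ has density $4p(1-2x)$ on $(0,1/2)$, and
$$\mathbb P(|M|\le x,\ \mathcal B^c)\le8x^2 .$$
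In particular, $\mathbb E[|M|^{-7/4};\mathcal B^c]<\infty$. The function $\mu(\gamma)=\mathbb E[|M|^{-1-\gamma};\mathcal B^c]$ is therefore continuous on $[0,1/4]$. It is at least $1-p$, since $|M|\le1$.

Consider the equation
$$\mu(\gamma)=\frac{4p\,2^\gamma}{\gamma(1-\gamma)}.\tag{A.2}$$
The right side tends to infinity as $\gamma\downarrow0$. At $\gamma=8p\le1/4$ it is below $0.8$, hence below $1-p$. So (A.2) has a root $\gamma\in(0,8p)$, which we fix.

*Step 2: a mixture of scales.* Multiply $Q$ by a prompt-specific scale $s$ with density $\pi(s)=s^\gamma e^{-s}/\Gamma(1+\gamma)$. The label noise has density $g(|y|)/2$, where
$$g(y)=\mathbb E\big[|M|^{-1}\pi(y/|M|)\big],\qquad y>0 .$$
This function is positive. It can be differentiated under the expectation because $s^2\pi'(s)$ is bounded.

Put $u(s)=s^\gamma(e^{-s}-1)$. Splitting according to $\mathcal B$ gives
$$\Gamma(1+\gamma)g(y)=4p\int_{2y}^\infty\Big(1-\frac{2y}s\Big)s^{\gamma-1}e^{-s}\,ds+\mu(\gamma)y^\gamma+\mathbb E\big[|M|^{-1}u(y/|M|);\mathcal B^c\big].$$
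The last two terms sum to a value in $[0,\mu(\gamma)y^\gamma]$. Hence $g(0+)=4p/\gamma>0$.

*Step 3: the cusp at zero cancels.* The derivative of the first term is
$$-8p\int_{2y}^\infty s^{\gamma-2}e^{-s}\,ds=-\frac{4p\,2^\gamma}{1-\gamma}\,y^{\gamma-1}+O_r(1),$$
because $\int_0^\infty s^{\gamma-2}(1-e^{-s})\,ds<\infty$. The second term has derivative $\gamma\mu(\gamma)y^{\gamma-1}$. By (A.2), the two singular parts cancel exactly.

For the third term, $|u'(s)|\le C\min(s^\gamma,s^{\gamma-1})\le Cs^{-1/4}$. Its derivative is therefore at most $Cy^{-1/4}\,\mathbb E[|M|^{-7/4};\mathcal B^c]$ in absolute value.

It follows that $|g'(y)|\le C_ry^{-1/4}$ on $(0,1]$. So $g(|y|)$ is absolutely continuous near zero, and $\int_0^1(g')^2/g<\infty$. For the remaining range, the identity $s\pi'(s)=(\gamma-s)\pi(s)$ and Cauchy–Schwarz give
$$\int_1^\infty\frac{(g')^2}g\le\int_0^\infty\frac{(yg')^2}g\le\int_0^\infty(\gamma-s)^2\pi(s)\,ds<\infty .$$
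The label noise thus has a finite information $\mathcal I_r$, which depends only on $r$.

*Step 4: rescaling.* Let $t$ be the $\alpha$-quantile of $\pi$, so that $t\lesssim\alpha^{1/(1+\gamma)}$. Divide all noise by $t$. Prompts with $s\le t$ are then quiet, and Assumption 1 holds. The information becomes
$$t^2\mathcal I_r\le C_r\alpha^{2/(1+\gamma)}\le C_r\alpha^{2-16/\sqrt r}.$$

**Part (d), upper bound.** Let $\gamma=c_0/\sqrt r\le1/3$, where $c_0$ is a small absolute constant. Take $\psi=\psi_{(1-\gamma)/2}$, that is,
$$\psi(y)=yD^{-(1+\gamma)/2}.$$
Then $\psi'\ge-\gamma D^{-(1+\gamma)/2}$ and $\psi^2\le D^{-\gamma}$.

Condition on $P_i$ and apply Lemma 4 to the noise divided by $\tau$, so that $y=M$. Define
$$\chi(\xi)=|\mathbb Ee^{i\xi A/2}|,\qquad\mathcal E=\int_0^1\xi^\gamma\chi(\xi)^2\,d\xi .$$
Given $\mathcal B$, the characteristic function of $y$ is $\chi^2$.

*Step 1: curvature on $\mathcal B$.* Let $W>0$ have density proportional to $s^\gamma e^{-s^2/2}$, and let $Z\sim N(0,1)$ be independent of it. Then $\psi(y)=\mathbb E[ye^{-W^2y^2/2}]$, and Lemma 3(iii) gives $\psi'(y)=\mathbb E[Z^2\cos(WZy)]$. For each $z\in[1,2]$, the density of $Wz$ is at least $c\xi^\gamma$ on $(0,1)$. Therefore
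$$\mathbb E[\psi'(y);\mathcal B]=p\,\mathbb E[Z^2\chi(W|Z|)^2]\ge cp\,\mathcal E .$$

*Step 2: curvature off $\mathcal B$.* Lemmas 4 and 5 give
$$\mathbb P(|y|\le1/u,\ \mathcal B^c)\le2\,\mathbb P(A/2\le1/u)^2\le18\Big(\int_0^1\chi(tu)\,dt\Big)^2 .$$
In $L^2((0,1),u^\gamma du)$, the function $u\mapsto\chi(tu)$ has norm at most $t^{-(1+\gamma)/2}\sqrt{\mathcal E}$. By Minkowski's inequality, its integral over $t\in(0,1)$ has norm at most $2\sqrt{\mathcal E}/(1-\gamma)\le3\sqrt{\mathcal E}$. Also
$$D^{-(1+\gamma)/2}\le(1+\gamma)\int_0^1u^\gamma\,\mathbb 1\{|y|\le1/u\}\,du .$$
Combining these bounds,
$$\mathbb E[D^{-(1+\gamma)/2};\mathcal B^c]\le C\mathcal E.\tag{A.3}$$
Hence $\mathbb E\psi'(y)\ge(cp-C\gamma)\mathcal E$. Since $p\ge1/\sqrt{2r}$, this is at least $cp\,\mathcal E/2$ when $c_0$ is small enough.

*Step 3: averaging over prompts.* A quiet prompt has $\mathbb EA\le1$. Thus $\chi\ge1/2$ on $[0,1]$, and $\mathcal E\ge1/8$. From now on, expectations include the draw of $P_i$. With $\bar{\mathcal E}=\mathbb E\mathcal E$, we have
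$$h\ge c_r\bar{\mathcal E},\qquad\bar{\mathcal E}\ge\alpha/8 .$$

*Step 4: variance.* Put $\varepsilon=\bar{\mathcal E}^{1/(1+\gamma)}\le1$. By (A.3) and Jensen's inequality, $\mathbb E[D^{-\gamma};\mathcal B^c]\lesssim\varepsilon^{2\gamma}$.

Splitting the integral at $\varepsilon$ gives $\int_0^1\mathbb E\chi^2\le\varepsilon+\varepsilon^{-\gamma}\bar{\mathcal E}=2\varepsilon$. Lemma 5 then yields $\mathbb P(|y|\le t\mid\mathcal B)\le6\varepsilon t$ for $t\ge1$. Consequently,
$$\mathbb E[D^{-\gamma}\mid\mathcal B]\le\int_1^\infty2\gamma t^{-1-2\gamma}\min(1,6\varepsilon t)\,dt\le\frac{(6\varepsilon)^{2\gamma}}{1-2\gamma}.$$
With $G=\alpha^{-(1-\gamma)/(1+\gamma)}$, we obtain
$$\mathbb E\psi^2\lesssim\bar{\mathcal E}^{2\gamma/(1+\gamma)}\le C_rGh .$$
Since $\gamma\le1/3$, we have $G^2\ge1/\alpha$, so a constant envelope satisfies the last condition of (A.1). Thus (A.1) holds with constants depending on $r$. Finally, $G/\alpha=\alpha^{-2/(1+\gamma)}\le\alpha^{-2+\gamma}$. ∎

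### A.2 Proof of Theorem 2

**Lower bound for $r\ge3$.** Let $P_i=N(0,1)$ with probability $\alpha$, and let $P_i=N(0,1/\alpha)$ otherwise. The average information of the two components is at most $2\alpha r$, so Lemma 1 applies even if the component is revealed. This construction works for every $r$.

**Lower bound for $r=2$.** For $\alpha>1/16$, the previous construction suffices. Otherwise let $n=\lfloor\log_4(1/\alpha)\rfloor-1\ge1$, and set
$$a_0=\alpha,\qquad a_j=\alpha n^{-3/2}(n+1-j)\quad(1\le j\le n).$$
Let $P_i=N(0,4^j)$ with probability $4^ja_j$. These probabilities sum to at most $\frac43\alpha4^n\le1$. Give the remaining prompts variance $\alpha^{-2}$. They contribute at most $2\alpha^2$ to the information.

The components $j=0,\dots,n$ contribute $g(\|y\|^2/2)/(2\pi)$ to the density of the pair, where
$$g(t)=\sum_ja_je^{-x_j},\qquad x_j=4^{-j}t .$$
In polar coordinates, their information is $2\int_0^\infty\frac{(tg')^2}{g}\frac{dt}t$.

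Since $\sum_jx_j/(1+x_j)^2\le8/3$, Cauchy–Schwarz gives
$$(tg')^2=\Big(\sum_ja_jx_je^{-x_j}\Big)^2\le\frac83\sum_ja_j^2x_j(1+x_j)^2e^{-2x_j}.$$
For each $j$ we also have $g\ge A_je^{-x_j}$, where $A_j=\sum_{l\ge j}a_l$. Integrating term by term bounds the information by $C\sum_ja_j^2/A_j$.

For $j\ge1$, we have $A_j\ge\alpha n^{-3/2}(n+1-j)^2/2$, so $a_j^2/A_j\le2\alpha n^{-3/2}$. For $j=0$, we have $A_0\ge\alpha\sqrt n/2$. The sum is at most $4\alpha/\sqrt n$, and the total information is $O(\alpha/G_2)$.

**Upper bound for $r\ge3$.** Use $b=\lfloor r/3\rfloor\ge r/5$ triples and the loss $\rho_0$. A quiet prompt has $\mathbb E[\|y\|\mid P_i]\le1/2$, so $\mathbb P(\|y\|\le1)\ge\alpha/2$. Lemma 3 gives
$$h\ge\mathbb ED^{-1}\ge\alpha/4,\qquad\psi^2\le3D^{-1},\qquad w=CD^{-1}.$$
Hence (A.1) holds with $G=1$.

**Upper bound for $r=2$.** Put $G=G_2$ and $\kappa=G^{-2}\le1/2$. Take
$$\rho(y)=G^{-1}\rho_\kappa(y)+q(y_1)q(y_2),\qquad w=C(G^{-1}D^{\kappa-1}+D^{-2}).$$
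Given $P_i$, the coordinates of $y$ are i.i.d. and $\mathbb E[q(y_1)\mid P_i]=0$. The second derivative of the product therefore has conditional mean $2(\mathbb E[q'(y_1)\mid P_i])^2$. This is always nonnegative, and it is at least $8/9$ for a quiet prompt by Lemma 3(iii). Together with Lemma 3(ii), this gives
$$h\ge2G^{-3}\,\mathbb ED^{\kappa-1}+G^{-1}\,\mathbb ED^{-2}+8\alpha/9 .$$
In particular, $h\gtrsim\alpha$ and $\mathbb Ew\lesssim G^2h$.

Next, $D^{2\kappa-1}\le eD^{\kappa-1}+\alpha$. Indeed, the first term is an upper bound when $D\le e^{1/\kappa}$, and otherwise $D^{2\kappa-1}\le e^{2-1/\kappa}=\alpha$. Therefore
$$\mathbb E\psi^2\lesssim G^{-2}\,\mathbb ED^{\kappa-1}+\alpha+\mathbb ED^{-2}\lesssim Gh,$$
which completes (A.1). ∎

### A.3 Useful Lemmas

**Lemma 1 (From information to a lower bound).** *Suppose the learner observes $(\phi_i^\top\theta_*)\mathbf 1+\zeta_i$, where the $\zeta_i$ are i.i.d. with a positive density $f$ that is locally absolutely continuous along $\mathbf 1$. If $\mathcal I(f)\le\mathcal I$ and $\ell\log(1/\delta)\le1$, then every valid $\beta$ satisfies*
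$$\beta^2\gtrsim\min\{d_\delta/\mathcal I,\ S^2\lambda_{\min}(V)\}.$$
*The same holds for a mixture of such densities whose component is revealed, if $\mathcal I$ bounds the average information of the components.*

*Proof.* By enlarging $\mathcal I$, we may assume $d_\delta/\mathcal I\le S^2\lambda_{\min}(V)$. All parameters used below then have norm at most $S$.

Cauchy–Schwarz gives $\int(\sqrt{f(y-t\mathbf 1)}-\sqrt{f(y)})^2dy\le t^2\mathcal I/4$. So a shift by $t$ has Hellinger affinity at least $1-t^2\mathcal I/8$. This bound also holds when the component is revealed, by averaging. Affinities multiply across prompts.

First take $\theta_\omega=V^{-1/2}\omega/(4\sqrt{\mathcal I})$, with $\omega$ uniform on $\{\pm1\}^d$. Changing one sign leaves affinity at least $31/32$, hence total variation at most $1/4$. So each sign of $V^{1/2}\hat\theta$ is wrong with probability at least $3/8$. It follows that at least $d/8$ signs are wrong with probability at least $2/7>\delta$. On this event, $\|\hat\theta-\theta_\omega\|_V^2\ge d/(128\mathcal I)$. This proves the lemma for $\delta>1/64$.

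For $\delta\le1/64$, also compare $0$ with a parameter $\theta$ satisfying $\|\theta\|_V^2=\log(1/\delta)/\mathcal I$. Each shift $t_i=\phi_i^\top\theta$ has $t_i^2\mathcal I\le1$, so the affinity is at least $\exp(-\sum_it_i^2\mathcal I/4)=\delta^{1/4}$. By Le Cam's inequality, under one of the two parameters the error is at least $\|\theta\|_V/2$ with probability at least $\sqrt\delta/4\ge2\delta$. ∎

Both failure probabilities exceed $\delta$ strictly. Capping the prompt scales at a sufficiently high level changes the law of the data by an arbitrarily small total variation. All our hard instances can therefore be given uniformly bounded variances, as claimed in Section 4.

**Lemma 2 (From a loss to an estimator).** *Let $Y_{il}=(\phi_i^\top\theta_*)\mathbf 1+\zeta_{il}$ for $l\le b$, independently across prompts. Suppose that, given $P_i$, the $\zeta_{il}$ are i.i.d. and symmetric. Let $\rho$ be even and $C^3$, with $|\psi|\le K$ and an envelope $w\le K$. Suppose (A.1) holds with constant $K$ for every prompt and every $\tau\ge6\sigma$. If $\ell\le c_K\alpha/(G^5\Lambda)$, then (2.3) with $a=C_K\sqrt{G(d+2\Lambda)/\alpha}$ satisfies*
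$$\|\hat\theta_J-\theta_*\|_V^2\le C_K'\,\frac{G\sigma^2d_\delta}{b\alpha}$$
*with probability at least $1-\delta$.*

*Proof.* Constants here may depend on $K$. Fix a scale $\tau$, and put $z_i=V^{-1/2}\phi_i$ and $y_{il}=\zeta_{il}/\tau$. In the variable $v=V^{1/2}(\theta-\theta_*)/\tau$, the objective is
$$F(v)=\sum_i\frac1b\sum_l\rho\big(y_{il}-(z_i^\top v)\mathbf 1\big).$$
Let $h_i=\mathbb E\psi'(y_{i1})$ and $H=\sum_ih_iz_iz_i^\top\succeq c\alpha I_d$. Put $u_i=H^{-1/2}z_i$, so that $\|u_i\|^2\le C\ell/\alpha$ and $\sum_ih_iu_iu_i^\top=I_d$. A bar denotes the average over $l$ of a function evaluated at $y_{il}$.

*Concentration.* We use the matrix Bernstein inequality (Tropp, 2012). For independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le s^2$, it states that
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{s^2+Rt/3}\Big).$$
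Apply it with $t=1/8$ to $X_i=(g_i-\mathbb Eg_i)u_iu_i^\top$, where $g_i$ is in turn $\overline{\psi'}_i$, $\bar w_i$ and $\overline{\psi^2}_i$. In each case $|g_i|\le C$ and $\mathbb Eg_i^2\le CG^2h_i$. Hence $R$ and $s^2$ are at most $CG^2\ell/\alpha$. Except with probability $6de^{-4\Lambda}$,
$$\nabla^2F(0)\succeq\tfrac78H,\qquad\sum_i\bar w_iz_iz_i^\top\preceq CG^2H,\qquad\sum_i\overline{\psi^2}_i\,u_iu_i^\top\preceq CG\,I_d.\tag{A.4}$$

*Gradient.* Let $\xi=H^{-1/2}\nabla F(0)=-b^{-1}\sum_{i,l}\psi(y_{il})u_i$. Multiplying the $y_{il}$ by independent random signs preserves their joint law. Since $\psi$ is odd, it also leaves the last event in (A.4) unchanged. Apply Hoeffding's inequality over these signs, with a union bound over a $1/2$-net of the unit sphere. On that event, except with probability $e^{-t}$,
$$\|\xi\|\le C\sqrt{G(d+t)/b}.\tag{A.5}$$

*Local convexity.* Let $\varepsilon=c/G^2\le1$, and suppose $\|v\|\le\varepsilon\sqrt{d/\ell}$. By the definition of $\ell$, fewer than $d$ indices have $|z_i^\top v|>\varepsilon$. Between $0$ and $v$, these indices change the Hessian by at most $C\ell I_d\preceq H/4$. The other indices change it by at most $\varepsilon\sum_i\bar w_iz_iz_i^\top\preceq H/8$. Thus $\nabla^2F\succeq H/2$ throughout this ball.

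If $v$ lies in the ball and $F(v)\le F(0)$, Taylor's formula gives $\|v\|_H\le4\|\xi\|$. Therefore
$$\|v\|\le C\|\xi\|/\sqrt\alpha.\tag{A.6}$$

*Induction.* Take (A.4), and (A.5) with $t=2\Lambda$, at all $J$ scales. Choose $C_K$ so that $a\ge1$ and the right side of (A.6) is at most $a$. The condition on $\ell$ ensures that $4a\le\varepsilon\sqrt{d/\ell}$.

We claim that $\|\hat\theta_j-\theta_*\|_V\le a\tau_j$ for all $j$. For $j=0$, this follows from $\|\theta_*\|_V\le S\sqrt N\le\tau_0$. If it holds for $j-1$, the feasible set at stage $j$ contains $\theta_*$ and lies in $\{\|v\|\le4a\}$. The objective is convex there, and (A.6) proves the claim for $j$.

At the last stage, apply (A.5) again with $t=\log(2/\delta)$. Since $\tau_J=6\sigma$, (A.6) gives the stated bound. The total failure probability is at most $J(6de^{-4\Lambda}+e^{-2\Lambda})+\delta/2\le\delta$. ∎

**Lemma 3 (Properties of the losses).** *Let $k\le3$ and $0\le\kappa\le1/2$.*

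*(i) We have $\psi_\kappa^2\le3D^{2\kappa-1}$, and $CD^{\kappa-1}$ is an envelope for $\rho_\kappa$. For the losses $-e^{-y^2/2}$ and $q(y_1)q(y_2)$, the function $CD^{-2}$ is an envelope and also bounds $\psi^2$.*

*(ii) If the law of $y$ is invariant under changing the sign of any one coordinate, then*
$$\mathbb E\psi_\kappa'=(k-2+2\kappa)\,\mathbb ED^{\kappa-1}+2(1-\kappa)\,\mathbb ED^{\kappa-2}.$$

*(iii) For $Z\sim N(0,1)$, we have $q'(t)=\mathbb E[Z^2\cos(Zt)]\ge1-2|t|$.*

*Proof.* Put $s=\mathbf 1^\top y$, so that $s^2\le kD$, $s'=k$ and $D'=2s$. Then
$$\psi_\kappa'=kD^{\kappa-1}-2(1-\kappa)s^2D^{\kappa-2},\qquad|\psi_\kappa''|\le CD^{\kappa-3/2}.$$
A shift by $t\mathbf 1$ with $|t|\le1$ changes $D$ by at most a constant factor. The derivatives of the other two losses are polynomials times $e^{-\|y\|^2/2}$. This proves (i).

Averaging over the signs of the coordinates replaces $s^2$ by $\|y\|^2=D-1$, which gives (ii).

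For (iii), differentiate $e^{-t^2/2}=\mathbb E\cos(Zt)$ twice. The inequality follows from $q'(0)=1$ and $|q''|\le\mathbb E|Z|^3\le2$. ∎

**Lemma 4 (Structure of an even median).** *Let $M$ be the median of $r=2m$ i.i.d. symmetric variables, each written as a magnitude times an independent fair sign. Let $\mathcal B$ be the event that exactly $m$ signs are positive, and let $p=\mathbb P(\mathcal B)$. Let $A,A'$ be independent copies of the minimum of $m$ magnitudes. Then $1/\sqrt{2r}\le p\le1/\sqrt r$. Given $\mathcal B$, the variable $M$ has the law of $(A-A')/2$. Moreover, for all $x\ge0$,*
$$\mathbb P(|M|\le x,\ \mathcal B^c)\le2\,\mathbb P(A\le2x)^2 .$$

*Proof.* The bounds on $p=\binom{2m}m4^{-m}$ are the standard central binomial estimates. On $\mathcal B$, the two central values are the smallest magnitude with a positive sign and minus the smallest magnitude with a negative sign. This gives the conditional law.

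Off $\mathcal B$, the two central values are both nonnegative or both nonpositive. So $|M|\le x$ forces at least two magnitudes to be at most $2x$. Given that at least two magnitudes are this small, exchangeability shows that the first $m$ draws and the last $m$ draws each contain one with probability at least $m/(2m-1)\ge1/2$. The latter event has probability $\mathbb P(A\le2x)^2$. ∎

**Lemma 5 (Esseen's concentration inequality).** *For every real random variable $W$ and every $u>0$,*
$$\mathbb P(|W|\le1/u)\le\frac3u\int_0^u|\mathbb Ee^{i\xi W}|\,d\xi .$$

*Proof.* The function
$$\frac2u\int_0^u\Big(1-\frac\xi u\Big)\cos(\xi x)\,d\xi=\Big(\frac{\sin(ux/2)}{ux/2}\Big)^2$$
is nonnegative everywhere and at least $0.9$ for $|x|\le1/u$. Set $x=W$ and take expectations. ∎
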